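\documentclass[reqno,a4paper,12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Riesz energy in high dimension]{Riesz energy on flat tori of high dimension: determinantal processes and linear programming bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Riesz energy, Determinantal processes, Linear programming bounds, Gaussian core model, Epstein zeta function}

\begin{abstract}
We study, as $d\to\infty$, the constant $C_{s,d}$ in the next order term of the minimal Riesz $s$-energy on flat tori, $0<s<d$. We find the exact exponential rate of the best lower bound that linear programming can give, by solving asymptotically an extremal problem that comes from determinantal processes. We show that Hermitian determinantal processes of constant intensity miss $C_{s,d}$ by an exponential factor when $s/d\to c\in(0,1)$, and we find their optimal constant within a factor $1.005^s$ when $s\to\infty$ and $s=o(d)$. We also prove that, for fixed $t<\pi/2$, random lattices asymptotically minimize the energy of the potential $e^{-\pi t|x|^2}$ among all configurations of density one. For $t>\pi/2$ the linear programming bound is exponentially smaller than their mean energy.
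\end{abstract}

\maketitle

\section{Introduction}

The aim of this paper is to understand how low the Riesz energy on a flat torus can be when the dimension is large, both for determinantal point processes and for arbitrary configurations. Throughout, $0<s<d$ and $n=d/2$.

In \cite{MOC18}, Marzo and Ortega-Cerd\`a bound the minimal energy from above by the expected energy of determinantal processes with translation invariant kernels. The best process in their family is given by a ball of frequencies. Here we allow all Hermitian determinantal processes of constant intensity. This leads to an extremal problem for nonnegative positive definite functions, and its solution also gives \emph{lower} bounds for the minimal energy.

Both questions are governed by the function
\begin{equation}\label{Phi}
\Phi(c)=\int_0^c\log\Big(\frac{1-x}{x}\tan\frac{\pi x}{2}\Big)dx,\qquad 0\le c\le 1,
\end{equation}
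which is positive on $(0,1)$. For every $\theta<1$ and $d\ge d(\theta)$ we prove that the constant $C_{s,d}$, defined below, satisfies
$$
C_{s,d}\ge-\frac{d}{d-s}\,\frac{\pi^{s/2}}{\Gamma(1+\frac s2)}\,e^{-\theta n\Phi(s/d)},\qquad 0<s<d.
$$
Linear programming cannot reach any $\theta>1$ when $s$ and $d-s$ stay away from zero (Theorem \ref{thm:riesz}). The results on determinantal processes are in Theorem \ref{thm:dpp}, and those on Gaussian potentials in Theorem \ref{thm:gauss}. We do not determine the exponential rate of $C_{s,d}$ itself.

\subsection{Riesz energy}

Let $V_d=\pi^n/\Gamma(n+1)$ be the volume of the unit ball and $\omega_{d-1}=dV_d$. With $\hat f(\xi)=\int f(x)e^{-2\pi i\langle x,\xi\rangle}dx$, the Fourier transform of $|x|^{-s}$ is $c_{s,d}|\xi|^{s-d}$, where
$$c_{s,d}=\pi^{s-n}\,\Gamma(n-\tfrac s2)/\Gamma(\tfrac s2).$$

For a lattice $\Lambda\subset\R^d$ of covolume $|\Lambda|$, let $\zeta_\Lambda(s;x)$ be the analytic continuation in $s$ of $\sum_{v\in\Lambda}|x+v|^{-s}$. As a function on $\R^d/\Lambda$ it has mean zero, and its Fourier coefficient at $w\in\Lambda^*\setminus\{0\}$ is $c_{s,d}|w|^{s-d}/|\Lambda|$. It is continuous away from the origin, and $\zeta_\Lambda(s;x)-|x|^{-s}$ is bounded near the origin. The energy of $\omega=(x_1,\dots,x_N)$ is
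$$E(\omega)=\sum_{j\ne k}\zeta_\Lambda(s;x_j-x_k).$$
The potential in \cite{HSSS17,MOC18} differs from ours by an additive constant, which accounts for their term of order $N^2$.

Fix in each dimension a lattice with $|\Lambda|=1$. By \cite{HSSS17} there is a constant $C_{s,d}$, independent of $\Lambda$, such that
\begin{equation}\label{asym}
\min_\omega E(\omega)=(C_{s,d}+o(1))N^{1+s/d},\qquad N\to\infty.
\end{equation}
After dilating the torus to volume $N$, the quantity $N^{-1-s/d}E(\omega)$ becomes the energy per point.

\subsection{Determinantal processes}

A Hermitian kernel $K$ on $\R^d/\Lambda$, whose operator is of trace class with $0\le K\le 1$, defines a determinantal process; see \cite[Chapter 4]{HKPV09}. We say that it has constant intensity $N$ if $K(x,x)=N$ almost everywhere. Its second intensity is then $N^2-|K(x,y)|^2$, so that
\begin{equation}\label{expected}
\E\,E(\omega)=-\iint|K(x,y)|^2\zeta_\Lambda(s;x-y)\,dx\,dy.
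\end{equation}

\begin{definition}
Taking the infimum over all such kernels of constant intensity $N$, we put
$$D_{s,d}=\liminf_{N\to\infty}N^{-1-s/d}\inf_K\E\,E(\omega).$$
\end{definition}

Our estimates for $D_{s,d}$ hold for any choice of $\Lambda$. Some condition on the intensity is needed: one can place a uniform point in a tiny ball around each point of a minimizer, and that process is determinantal.

\begin{definition}
Let $\mathcal P_d$ be the set of continuous integrable functions $h$ on $\R^d$ with $h\ge0$, $\hat h\ge 0$, $h(0)\le1$ and $\hat h(0)\le 1$. We put
$$X_{s,d}=\sup_{h\in\mathcal P_d}\int_{\R^d}\frac{h(x)}{|x|^s}\,dx.$$
\end{definition}

\subsubsection{Examples}
For the Gaussian $e^{-\pi|x|^2}$ the integral equals
$$G_{s,d}=\pi^{s/2}\,\Gamma(n-\tfrac s2)/\Gamma(n).$$
If $B$ is the ball of volume one, then $|\widehat{\chi_B}|^2\in\mathcal P_d$ and the integral is $|A_{s,d}|$, where
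\begin{equation}\label{A}
A_{s,d}=-\frac{n(2\pi)^s}{\sqrt\pi\,V_d^{s/d}}\,\frac{\Gamma(n-\frac s2)\Gamma(\frac{s+1}2)}{\Gamma(n+\frac s2+1)\Gamma(\frac s2+1)}
\end{equation}
is the constant obtained in \cite{MOC18}.

\subsection{Linear programming bounds}

The classical lower bounds for the energy write the potential as a nonnegative part plus a positive definite part.

\begin{definition}
A \emph{splitting} is an identity $|x|^{-s}=a(x)+b(x)$, $x\neq0$, with $a\ge0$ integrable and $b$ continuous and positive definite. Its value is $\int a+b(0)$. We denote by $L_{s,d}$ the infimum of the values of all splittings.
\end{definition}

One has $C_{s,d}\ge -L_{s,d}$, see Proposition \ref{prop:split}. Riemann's splitting into Gaussians has value
$$R_{s,d}=\frac{d}{d-s}\,\frac{\pi^{s/2}}{\Gamma(1+\frac s2)}=\frac{d}{s(d-s)}\,\frac{\omega_{d-1}}{G_{d-s,d}}.$$

\subsection{Some known results in high dimension}

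The upper bounds $C_{s,d}\le\zeta_\Lambda(s)$, with $\zeta_\Lambda$ the Epstein zeta function, and $C_{s,d}\le A_{s,d}<0$ are proved in \cite[Corollary 3]{HSSS17} and \cite{MOC18}. For the logarithmic energy in dimensions one and two, the optimization over translation invariant kernels goes back to \cite{BS13}. The lower bounds that we know come from splittings into Gaussians or by means of balls; see \cite{SS06,LN75,HS02} and the survey \cite{Lew22}.

For the potential $e^{-\pi t|x|^2}$, Cohn and de Courcy-Ireland \cite{CdCI18} proved that random lattices are asymptotically optimal when $t<4/e$. They used the linear programming bound of \cite{CK07}.

The exponential rate of the linear programming bound for sphere packings was found in \cite{OAI26}; for codes see \cite{Sal26}. Our analytic tools come from \cite{OAI26}: the study of the Mellin transform in a strip, the mass estimate of Lemma \ref{lem:strip}(b), proved there for Fourier eigenfunctions, and the deformation of the Gaussian by \eqref{levy} with its saddle point analysis. We need different statements and prove all of them.

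A packing bound gives no direct information on $C_{s,d}$ for $s<d$. The additional steps are the sharp inequality of Theorem \ref{thm:extremal} for all exponents at once, the reciprocity between $L_{s,d}$ and $X_{d-s,d}$, the exact decomposition \eqref{mixture} of the Gaussian, and a new determinantal process.

\section{Expected energies}

We first solve the extremal problem up to a factor $e^{o(d)}$. A single function is nearly extremal for every $s$.

\begin{theorem}\label{thm:extremal}
\textup{(a)} For all $d\ge1$ and $0<s<d$,
$$X_{s,d}\le G_{s,d}\,e^{(n+2)\Phi(s/d)}.$$
\textup{(b)} For every $\theta<1$ and $d\ge d(\theta)$ there is a radial $h\in\mathcal P_d$ with $\hat h=h$ and
$$\int_{\R^d}\frac{h(x)}{|x|^s}\,dx\ge G_{s,d}\,e^{\theta n\Phi(s/d)}\qquad\text{for all }0<s<d.$$
\end{theorem}

We begin with some facts on $\Phi$. It extends analytically to $-1<\Re z<2$ by
\begin{equation}\label{levy}
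\Phi(z)=\int_0^\infty\frac{(1-e^{-yz})(1-e^{-y(1-z)})}{e^y+1}\,\frac{dy}{y^2}.
\end{equation}
Indeed, this integral vanishes at $0$ and is invariant under $z\mapsto1-z$. Expanding $1/(e^y+1)$ and using the partial fractions of $\pi/\sin\pi z$, we see that it satisfies
$$-\Phi''(z)=\int_0^\infty W_z(y)\,dy=\frac1z+\frac1{1-z}-\frac{\pi}{\sin\pi z},\qquad W_z(y)=\frac{e^{-yz}+e^{-y(1-z)}}{e^y+1}.$$
These properties identify it with \eqref{Phi}. We have $\Phi'(0)=-\Phi'(1)=\log(\pi/2)$. On $[0,1]$ the function $-\Phi''$ is convex and symmetric, hence
\begin{equation}\label{concave}
4-\pi\le-\Phi''(u)\le1,\qquad \Phi(u)\ge\tfrac{4-\pi}{2}\,u(1-u).
\end{equation}
For $-1<u<2$ we have $W_u\le 1$, and so
\begin{equation}\label{rePhi}
0\le\Re\Phi(u+iT)-\Phi(u)=\int_0^\infty(1-\cos yT)\,W_u(y)\,\frac{dy}{y^2}\le\frac{\pi|T|}2.
\end{equation}

For $u>0$ let
$$\Delta(u,T)=\int_0^\infty(1-\cos yT)\,e^{-yu}\,\frac{dy}{y^2}=\int_0^{|T|}\arctan\frac xu\,dx.$$
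This function is homogeneous of degree one, and $u\Delta(u,T)$ increases with $u$. From Malmst\'en's formula
$$\log\frac{\Gamma(\alpha)}{|\Gamma(\alpha+i\tau)|}=\int_0^\infty\frac{(1-\cos y\tau)\,e^{-\alpha y}}{y(1-e^{-y})}\,dy,\qquad\alpha>0,$$
and $\frac1y\le\frac1{1-e^{-y}}\le\frac1y+1$ we get
\begin{equation}\label{gamma}
\Delta(\alpha,\tau)\le\log\frac{\Gamma(\alpha)}{|\Gamma(\alpha+i\tau)|}\le\Delta(\alpha,\tau)+\log\Big|1+\frac{i\tau}\alpha\Big|.
\end{equation}

\subsection{An inequality for radial functions}

Radial functions will be written as functions of $v=\pi|x|^2$, so that $\int_{\R^d}f=\Gamma(n)^{-1}\int_0^\infty f(v)v^{n-1}dv$. If $f$ is radial and continuous with $f,\hat f\in L^1$, put
$$\|f\|=\max(\|f\|_1,\|\hat f\|_1),\qquad Z_f(\alpha)=\frac1{\Gamma(\alpha)}\int_0^\infty f(v)\,v^{\alpha-1}dv.$$
Then
\begin{equation}\label{moment}
\int_{\R^d}\frac{f(x)}{|x|^s}\,dx=G_{s,d}\,Z_f(n-\tfrac s2).
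\end{equation}
Parseval's formula and $c_{s,d}G_{d-s,d}=G_{s,d}$ give $Z_f(\alpha)=Z_{\hat f}(n-\alpha)$. Therefore $Z_f$ is continuous on $0\le\Re\alpha\le n$, analytic inside, and of at most exponential growth.

\begin{lemma}\label{lem:strip}
Let $f$ be as above and $Q(z)=1+z(1-z)/2$.

\textup{(a)} For $0\le \Re z\le1$ we have $|Z_f(nz)|\le\|f\|\,|Q(z)e^{n\Phi(z)}|$.

\textup{(b)} For $0<\varrho<2/\pi$ there is $\gamma>0$ such that, for $d\ge d(\varrho)$,
$$\int_{\pi|x|^2\le\varrho n}|f(x)|\,dx\le e^{-\gamma n}\|f\|.$$
\end{lemma}

\begin{proof}
Let $z=1+iT$. Since $W_1(y)=e^{-y}$, we have $\Re\Phi(z)=\Delta(1,T)$. By \eqref{gamma},
$$|Z_f(nz)|\le\frac{\Gamma(n)}{|\Gamma(nz)|}\,\|f\|_1\le|z|\,e^{n\Delta(1,T)}\|f\|\le\|f\|\,|Q(z)e^{n\Phi(z)}|,$$
where we used $Q(z)=(1+z)(2-z)/2$. The same bound for $\hat f$ gives (a) on $\Re z=0$. As $Q$ has no zeros in the strip and $\Re\Phi\ge0$ there, (a) follows from the Phragm\'en--Lindel\"of principle.

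Now let $z=u+iT$ with $0<u<1$ fixed. We have
$$e^{-yu}-W_u(y)=\frac{2\sinh(y(1-u))}{e^y+1}\ge(1-u)\,ye^{-y}.$$
Hence \eqref{rePhi} and \eqref{gamma} give
$$|\Gamma(nz)e^{n\Phi(z)}|\le\Gamma(nu)e^{n\Phi(u)}(1+T^2)^{-n(1-u)/2}.$$
By (a) and Mellin inversion, $|f(v)|\le Cn\|f\|\,\Gamma(nu)e^{n\Phi(u)}v^{-nu}$ for large $d$. Integrating and using Stirling's formula, the integral in (b) is at most
$$C_u\|f\|\exp\big(n[\,u\log u+(1-u)(1+\log\varrho)+\Phi(u)\,]\big).$$
The bracket equals $(1-u)\log(\pi\varrho/2)+O((1-u)^2)$, which is negative for $u$ close to $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:extremal}(a)]
Averaging over rotations we may take $h$ radial, and $\|h\|\le1$. Apply \eqref{moment} and Lemma \ref{lem:strip}(a). By \eqref{concave}, $\log Q\le2\Phi$ on $[0,1]$.
\end{proof}

\subsection{Nearly extremal functions}\label{sec:construction}

Fix $0<\theta<1$ and $0<\delta<1/2$ such that
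$$\kappa=1-\theta\,\frac{1+\delta}{1-\delta}>0.$$
Constants may depend on $\theta$ and $\delta$. Put $\eta=\delta/2$, $\alpha_0=n(1+\delta)$ and
$$M(\alpha)=\Gamma(\alpha)\,e^{\theta n\Phi(\alpha/n)}.$$

For $0<u\le1$ we have $W_u(y)\le e^{-yu}$. For $1\le u\le1+\delta$ we have $W_u(y)\le e^{-y(2-u)}$ and $\Delta(2-u,T)\le\frac{u}{2-u}\Delta(u,T)$. In both cases $\theta$ times the integral in \eqref{rePhi} is at most $(1-\kappa)\Delta(u,T)$. By \eqref{gamma},
\begin{equation}\label{ridge}
|M(\alpha+i\tau)|\le M(\alpha)\,e^{-\kappa\Delta(\alpha,\tau)},\qquad0<\alpha\le\alpha_0.
\end{equation}
Letting $\tau\to0$, we see that $\ell=\log M$ satisfies $\ell''(\alpha)\ge\kappa/\alpha$ on $(0,\alpha_0]$. Note also that, with an absolute constant $c_0>0$,
\begin{equation}\label{dominate}
\Delta(\alpha,\sqrt\alpha\,y)\ge c_0\min(y^2,|y|),\qquad\alpha\ge1.
\end{equation}

Let $P_0=1$, $P_1(z)=\eta/(1+\eta-z)$ and $P_2(z)=\eta/(\eta+z)$. For $n\eta>1$ define the real functions
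$$k_j(v)=\frac1{2\pi i}\int_{\Re\alpha=n/2}P_j(\alpha/n)\,M(\alpha)\,v^{-\alpha}\,d\alpha,\qquad j=0,1,2.$$
By \eqref{rePhi} and $\theta<1$, the integrand decays exponentially on vertical lines, so the contour can be moved. Moving it to $\Re\alpha=-1/2$ and to $\Re\alpha=n(1+\eta/2)$ shows that $k_j$ is continuous and integrable on $\R^d$, with
$$k_j(0)=P_j(0),\qquad Z_{k_j}(nz)=P_j(z)\,e^{\theta n\Phi(z)}.$$
For $t>0$, the integrals $\int k_1e^{-\pi t|x|^2}dx$ and $t^{-n}\int k_2e^{-\pi|x|^2/t}dx$ are both equal to
$$\frac1{2\pi i\,\Gamma(n)}\int_{\Re\alpha=n/2}P_1(\alpha/n)\,M(\alpha)\,\Gamma(n-\alpha)\,t^{\alpha-n}\,d\alpha.$$
By uniqueness of the Laplace transform, $\hat k_1=k_2$. In the same way $\hat k_0=k_0$.

\begin{lemma}\label{lem:signs}
Let $v_0=e^{\ell'(\alpha_0)}$. For $d$ large the following hold.

\textup{(a)} $k_0>0$ and $0<k_2\le2k_0$ on $[0,v_0]$.

\textup{(b)} For $v\ge v_0$ and $0<\alpha\le\alpha_0$,
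$$|k_0(v)|+|k_2(v)|\le C\sqrt n\,e^{-\kappa(\alpha_0-\alpha)^2/(2\alpha_0)}M(\alpha)\,v^{-\alpha}.$$

\textup{(c)} $k_1>0$ everywhere, and $(|k_0|+|k_2|)/k_1\to0$ uniformly on $[v_0,\infty)$ as $d\to\infty$.
\end{lemma}

\begin{proof}
(a) Let $j\in\{0,2\}$. Move the contour to $\Re\alpha=-1/2$. There $n\Phi(\alpha/n)\to\alpha\log(\pi/2)$ and $P_j(\alpha/n)\to1$, and \eqref{rePhi} gives dominated convergence. Hence $k_j(v)\to\exp(-(2/\pi)^\theta v)$ uniformly on bounded intervals. Since $\ell'(1)$ is bounded, this proves (a) for $v\le e^{\ell'(1)}$.

The remaining $v\le v_0$ have the form $v=e^{\ell'(\alpha)}$ with $1\le\alpha\le\alpha_0$. Moving the contour to the line through $\alpha$,
$$\frac{k_j(v)\,v^\alpha}{\sqrt\alpha\,M(\alpha)}=\frac1{2\pi}\int_\R P_j\Big(\frac{\alpha+i\sqrt\alpha\,y}n\Big)\phi(y)\,dy,\qquad\phi(y)=\frac{M(\alpha+i\sqrt\alpha\,y)}{M(\alpha)}\,e^{-i\sqrt\alpha\,y\,\ell'(\alpha)}.$$
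Here $|P_j|\le1$, and $\phi$ has a fixed integrable majorant by \eqref{ridge} and \eqref{dominate}.

Suppose that (a) fails along a sequence of pairs $(d,\alpha)$ with $d\to\infty$. We may assume that $\alpha/n\to u$ and that $\alpha$ has a limit in $[1,\infty]$. By Taylor's formula,
$$\phi(y)=\frac{\Gamma(\alpha+i\sqrt\alpha\,y)}{\Gamma(\alpha)}\,e^{-i\sqrt\alpha\,y\,\psi(\alpha)}\,e^{-\theta u\Phi''(u)y^2/2+o(1)},\qquad\psi=\Gamma'/\Gamma.$$
If $\alpha\to\infty$, the limit is $e^{-\sigma^2y^2/2}$ with $\sigma^2=\lim\alpha\ell''(\alpha)\ge\kappa$. Otherwise $u=0$, and the limit is the characteristic function of an affine image of the logarithm of a gamma variable. In both cases the limit law has a density $p>0$ at the origin. So the integral formula above converges to $P_j(u)p$. As $0<P_2(u)\le1$, this is a contradiction.

(b) On the line through $\alpha_0$, \eqref{ridge} and \eqref{dominate} give $|k_j(v)|\le C\sqrt n\,M(\alpha_0)v^{-\alpha_0}$ for $j=0,2$. Since $\ell''\ge\kappa/\alpha_0$,
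\begin{equation}\label{tangent}
M(\alpha_0)\,v_0^{\alpha-\alpha_0}\le M(\alpha)\,e^{-\kappa(\alpha_0-\alpha)^2/(2\alpha_0)},
\end{equation}
and (b) follows.

(c) Let $\beta=n(1+\eta)$. From the definitions,
$$k_1(v)=n\eta\,v^{-\beta}\int_0^vk_0(w)\,w^{\beta-1}dw,\qquad\int_0^\infty k_0(w)\,w^{\beta-1}dw=M(\beta).$$
Thus $k_1>0$ on $[0,v_0]$ by (a). By (b) at $\alpha_0$ and \eqref{tangent} at $\beta$, we have $\int_{v_0}^\infty|k_0|w^{\beta-1}dw=o(M(\beta))$. Hence $k_1(v)=(1+o(1))\,n\eta M(\beta)v^{-\beta}$ uniformly for $v\ge v_0$. Now use (b) with $\alpha=\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:extremal}(b)]
Let $h=(k_1+k_2)/(P_1(0)+P_2(0))$. Then $\hat h=h$ and $h(0)=1$, and $h>0$ by Lemma \ref{lem:signs}. For $0<u<1$, by \eqref{concave},
$$Z_h(nu)=\Big(1+\frac{u(1-u)}{\eta(1+\eta)}\Big)^{-1}e^{\theta n\Phi(u)}\ge e^{(\theta n-C)\Phi(u)}.$$
Since $\theta<1$ was arbitrary, the result follows from \eqref{moment}.
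\end{proof}

\subsection{The best determinantal processes}

\begin{theorem}\label{thm:dpp}
\textup{(a)} For all $d\ge1$ and $0<s<d$,
$$0>D_{s,d}\ge-X_{s,d}\ge-G_{s,d}\,e^{(n+2)\Phi(s/d)}.$$
\textup{(b)} If $d\to\infty$ and $s/d\to c\in(0,1)$, then
$$\limsup\frac1n\log\frac{D_{s,d}}{C_{s,d}}\le\Phi(c)+(1-c)\log(1-c)<0.$$
\textup{(c)} If $s\to\infty$ and $s=o(d)$, then
$$3.129\le\liminf\sqrt d\,|D_{s,d}|^{1/s}\le\limsup\sqrt d\,|D_{s,d}|^{1/s}\le\pi.$$
\end{theorem}

\begin{remark}
In the range of (c), formula \eqref{A} gives $\sqrt d\,|A_{s,d}|^{1/s}\to\sqrt{8\pi/e}=3.040\ldots$ So the ball of frequencies is beaten by a factor exponential in $s$. The better process is a patchwork of ensembles of spherical harmonics, of the kind studied in \cite{BMOC16}. Its number of points is random. The degree is close to the one chosen by Kabatiansky and Levenshtein \cite{KL78} for their packing bound.
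\end{remark}

\begin{proof}
\emph{The bound $D_{s,d}\ge-X_{s,d}$.} Write $K(x,y)=\sum_i\lambda_i\phi_i(x)\overline{\phi_i(y)}$ and put $H(z)=\int|K(x+z,x)|^2dx$. This is the sum of the autocorrelations of the functions $\phi_i\overline{\phi_j}$ with weights $\lambda_i\lambda_j$. Hence $H$ is continuous, nonnegative and positive definite, with $H(0)=N^2$ and $\int H=\sum\lambda_i^2\le N$.

Let $\chi\ge0$ be continuous and positive definite on $\R^d$, with $\chi(0)=1$ and with support in a small ball that embeds in the torus. For $\eps>0$ we have $\zeta_\Lambda(s;z)\le(1+\eps)\chi(z)|z|^{-s}+C_\eps$ on the torus. The function $x\mapsto N^{-2}(H\chi)(N^{-1/d}x)$ belongs to $\mathcal P_d$. Therefore \eqref{expected} gives
$$-\E\,E(\omega)=\int H(z)\zeta_\Lambda(s;z)\,dz\le(1+\eps)X_{s,d}N^{1+s/d}+C_\eps N.$$
With Theorem \ref{thm:extremal}, this proves the lower bounds in (a). It also gives the upper bound in (c), because there $G_{s,d}^{1/s}\sim\sqrt{2\pi/d}$ and $n\Phi(s/d)\sim\frac s2\log\frac\pi2$.

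\emph{The construction.} Let $m$ be the dimension of the space of spherical harmonics of degree $p=\lfloor d/16\rfloor$ in $\R^d$. Let $Y_p$ be the corresponding Gegenbauer polynomial, with $Y_p(1)=1$, and let $B=B(0,r)$ have volume $m$. Then
$$K_B(x,y)=\chi_B(x)\chi_B(y)\,Y_p\Big(\frac{\langle x,y\rangle}{|x||y|}\Big)$$
is a projection kernel of rank $m$, equal to $1$ on the diagonal of $B$.

Dilate the torus to volume $N$, with $N$ large, and take independent uniform points $w_1,w_2,\dots$ in it. The sets $U_j=(w_j+B)\setminus\bigcup_{i<j}(w_i+B)$ almost surely partition the torus. The kernel
$$K(x,y)=\sum_j\chi_{U_j}(x)\,K_B(x-w_j,y-w_j)\,\chi_{U_j}(y)$$
is a direct sum of compressions of projections. So $0\le K\le1$, and $K(x,x)=1$. The first $w_j$ that falls in $(x+B)\cup(y+B)$ is uniform in this set, whose volume is at most $2m$. Hence the mean of $|K(x,y)|^2$ is at least $\frac1{2m}\int|K_B(x-w,y-w)|^2dw$.

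For $|x|\le2r$, the periodic potential of the dilated torus is $|x|^{-s}+O(N^{-s/d})$. Choosing the $w_j$ at least as well as the average and letting $N\to\infty$,
\begin{equation}\label{patch}
D_{s,d}\le-\frac1{2m}\iint\frac{|K_B(x,y)|^2}{|x-y|^s}\,dx\,dy<0.
\end{equation}

Under the probability measure $m^{-1}|K_B|^2dx\,dy$, both $|x|/r$ and $|y|/r$ tend to $1$ in probability as $d\to\infty$. The moments of $\langle x,y\rangle/(|x||y|)$ are the $(p,p)$ entries of the powers of the Jacobi matrix of the Gegenbauer polynomials. This matrix has zero diagonal and off-diagonal entries
$$\Big(\frac{j(j+d-3)}{(2j+d-2)(2j+d-4)}\Big)^{1/2}\longrightarrow\frac{\sqrt{17}}{18},\qquad j=p+O(1).$$
So the law of the cosine tends to the arcsine law on $[-t_*,t_*]$, where $t_*=\sqrt{17}/9$. In particular, for each $\eps>0$ the event $|x-y|^2\le2r^2(1-t_*+\eps)$ has probability bounded below.

By Stirling's formula $r^2\sim\frac d{2\pi e}e^{2g}$, with $g=\frac{17}{16}\log17-\log16$. Since $s\to\infty$, \eqref{patch} yields
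$$\liminf\sqrt d\,|D_{s,d}|^{1/s}\ge\Big(\frac{\pi e^{1-2g}}{1-t_*}\Big)^{1/2}>3.129.$$

\emph{Proof of \textup{(b)}.} We use the realizability theorem of Ambartzumian and Sukiasian \cite{AS91}, in the form of \cite[Theorem 3.4]{KLS07}. If $F(x,y)$ is symmetric, $0\le F\le1$ and $N\int F(x,y)\,dy\le1/e$ for all $x$, then $N$ and $N^2(1-F)$ are the first two intensities of a point process.

On $\R^d/\Lambda$ take $F(x,y)=\chi_{B'}(x-y)$, where $B'$ is the ball of volume $1/(eN)$. The expected energy is
$$-N^2\int_{B'}\zeta_\Lambda(s;x)\,dx=-\frac{d}{d-s}\,e^{s/d-1}V_d^{s/d}N^{1+s/d}+O(N).$$
The number of points has second moment at most $N^2+N$. By \eqref{asym} and H\"older's inequality, $C_{s,d}\le-V_d^{s/d}/e$.

By Stirling's formula, $\frac1n\log(G_{s,d}/V_d^{s/d})\to(1-c)\log(1-c)$, which gives the first inequality in (b). The function $\Phi(c)+(1-c)\log(1-c)$ vanishes at $0$ and $1$ and is strictly convex by \eqref{concave}. So it is negative.
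\end{proof}

\section{Lower bounds for the minimal energy}

\subsection{Riesz energy}

A function that is good for the determinantal problem at the exponent $d-s$ gives a good splitting at the exponent $s$. The underlying decomposition into dilates is classical, see \cite{HS02}.

\begin{proposition}\label{prop:split}
For $0<s<d$,
$$C_{s,d}\ge-L_{s,d},\qquad L_{s,d}=c_{s,d}L_{d-s,d},\qquad\frac{L_{s,d}}{R_{s,d}}\le\frac{G_{d-s,d}}{X_{d-s,d}}.$$
\end{proposition}

\begin{proof}
If $(a,b)$ is a splitting, then $c_{s,d}|\xi|^{s-d}=\hat b+\hat a$. Thus $\hat b$ is a nonnegative function, continuous away from the origin, with integral $b(0)$. Dividing by $c_{s,d}$ we obtain a splitting at $d-s$. As $c_{s,d}c_{d-s,d}=1$, the equality follows.

For the first inequality, replace $(a,b)$ by the average of $(\lambda^sa(\lambda Ux),\lambda^sb(\lambda Ux))$ over $U\in O(d)$ and $\lambda\in[1,1+\eps]$. The value changes by a factor $1+O(\eps)$, and now
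$$\sum_{j\in\mathbb Z}2^{jd}\sup_{2^j\le|\xi|\le2^{j+1}}\hat b(\xi)<\infty.$$
With $\Lambda_N=N^{1/d}\Lambda$, the Riemann sums $\frac1N\sum_{w\in\Lambda_N^*\setminus\{0\}}\hat b(w)$ therefore converge to $b(0)$. Comparing Fourier coefficients and using $a\ge0$,
$$\zeta_{\Lambda_N}(s;x)\ge-\frac1N\int a+\frac1N\sum_{w\in\Lambda_N^*\setminus\{0\}}\hat b(w)\,e^{2\pi i\langle w,x\rangle},\qquad x\notin\Lambda_N.$$
Since $\sum_{j\ne k}e^{2\pi i\langle w,x_j-x_k\rangle}\ge-N$, the energy per point is at least $-\int a-b(0)-o(1)$.

Finally, let $h\in\mathcal P_d$ be radial, with $I=\int h(x)|x|^{s-d}dx>0$. Then
$$|x|^{-s}=\frac{\omega_{d-1}}I\int_0^\infty h(\lambda x)\,\lambda^{s-1}d\lambda.$$
Let $a$ be the part with $\lambda>1$ and $b$ the part with $\lambda<1$. This splitting has value at most $\frac{\omega_{d-1}}I(\frac1{d-s}+\frac1s)=R_{s,d}G_{d-s,d}/I$.
\end{proof}

\begin{theorem}\label{thm:riesz}
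\textup{(a)} For every $\theta<1$, $d\ge d(\theta)$ and $0<s<d$,
$$C_{s,d}\ge-L_{s,d}\ge-R_{s,d}\,e^{-\theta n\Phi(s/d)}.$$
\textup{(b)} For fixed $\eps>0$, uniformly in $\eps\le s\le d-\eps$ as $d\to\infty$,
$$L_{s,d}=R_{s,d}\,e^{-(1+o(1))\,n\Phi(s/d)}.$$
\end{theorem}

\begin{remark}
For fixed $s$ we get
$$\liminf_{d\to\infty}C_{s,d}\ge-\lim_{d\to\infty}L_{s,d}=-\frac{2^{s/2}}{\Gamma(1+\frac s2)},$$
whereas Riemann's splitting has $\pi^{s/2}$ in the numerator. In the Coulomb case, $L_{d-2,d}\sim d\,\omega_{d-1}/(2\pi^2)$. The Lieb--Narnhofer bound \cite{LN75,Lew22} reads
$$|C_{d-2,d}|\le\frac d{d+2}\,\omega_{d-1}V_d^{-2/d}\sim\frac{d\,\omega_{d-1}}{2\pi e}.$$
So it is not asymptotically sharp, and we improve it by the factor $e/\pi$.
\end{remark}

\begin{proof}
Part (a) follows from Proposition \ref{prop:split} and Theorem \ref{thm:extremal}(b). It remains to bound $L_{s,d}$ from below. Since $R_{s,d}=c_{s,d}R_{d-s,d}$, we may assume that $s\le d/2$, and passing to a subsequence, that $s/d\to c$.

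Take a splitting $(a,b)$ of value $L$. Averaging over rotations, we may suppose it radial. For $\lambda>1$ put
$$f(x)=a(x)-\lambda^sa(\lambda x)=\lambda^sb(\lambda x)-b(x).$$
The first expression bounds $\|f\|_1$ and the second bounds $\|\hat f\|_1$. Together they give $\|f\|\le(1+\lambda^s)L$.

Suppose that $c>0$ and take $\lambda=e^{1/d}$. As $a$ is integrable,
$$\int_{|x|\le r}\frac{f(x)}{|x|^{d-s}}\,dx=\int_{r\le|x|\le\lambda r}\frac{b(x)}{|x|^{d-s}}\,dx\longrightarrow\omega_{d-1}\log\lambda=V_d,\qquad r\to\infty.$$
By \eqref{moment} and Lemma \ref{lem:strip}(a), $V_d\le4L\,G_{d-s,d}\,e^{(n+2)\Phi(s/d)}$. That is,
$$L\ge\frac{s(d-s)}{4d^2}\,R_{s,d}\,e^{-(n+2)\Phi(s/d)},$$
which is enough.

Suppose that $c=0$ and take $\lambda=2$. Let $\pi r^2=\varrho n$ with $\varrho<2/\pi$, and $J(r)=\int_{|\xi|\le r}\hat a$. Then $\int_{|\xi|\le r}\hat f=J(r)-2^sJ(r/2)$, and
$$|J(r/2)|\le L\,V_d(r/2)^d\le L\,(e/2\pi)^n.$$
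Lemma \ref{lem:strip}(b) for $\hat f$ and $s=o(d)$ give $J(r)=o(L)$. Therefore
$$(1+o(1))L\ge\int_{|\xi|\le r}(\hat b+\hat a)=\frac{c_{s,d}\,\omega_{d-1}r^s}{s}=\frac{(\pi\varrho n)^{s/2}\,\Gamma(n-\frac s2)}{\Gamma(1+\frac s2)\,\Gamma(n)}\ge\frac{(\pi\varrho)^{s/2}}{\Gamma(1+\frac s2)}.$$
So $\log(L/R_{s,d})\ge\frac s2\log\varrho-o(1)$. We let $\varrho\to2/\pi$, and use $s\ge\eps$ and $n\Phi(s/d)\sim\frac s2\log\frac\pi2$.
\end{proof}

The height of the torus $\R^d/\Lambda$ is $2\log2\pi+2\zeta_{\Lambda^*}'(0)$. Let $m_d$ be its minimum over $|\Lambda|=1$ and let $\gamma_E$ be Euler's constant. The bounds of Sarnak and Str\"ombergsson \cite{SS06} place the limit points of $m_d+\gamma_E$ between $\log4\pi$ and $\log4\pi e$.

\begin{corollary}
$\liminf_{d\to\infty}m_d\ge\log(2\pi^2)-\gamma_E$.
\end{corollary}

\begin{proof}
For $d\ge d(\theta)$ we have $\zeta_{\Lambda^*}(s)\ge C_{s,d}\ge-R_{s,d}\,e^{-\theta n\Phi(s/d)}$, and both ends equal $-1$ at $s=0$. Comparing their derivatives there,
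$$2\zeta_{\Lambda^*}'(0)\ge-\tfrac2d-\log\pi-\gamma_E+\theta\log\tfrac\pi2.$$
Let $d\to\infty$ and then $\theta\to1$.
\end{proof}

\subsection{Gaussian energy}

Let $\mathcal C\subset\R^d$ be a discrete set of density one, that is, $\#\mathcal C_r/(V_dr^d)\to1$ as $r\to\infty$, where $\mathcal C_r=\mathcal C\cap B(0,r)$. Its Gaussian energy is
$$\liminf_{r\to\infty}\frac1{\#\mathcal C_r}\sum_{x\ne y\in\mathcal C_r}e^{-\pi t|x-y|^2}.$$
We write $\mathcal E_d(t)$ for the infimum over $\mathcal C$.

Let $\mathcal L_d(t)$ be the supremum of $\hat f(0)-f(0)$ over the continuous, integrable, positive definite functions with $f(x)\le e^{-\pi t|x|^2}$. The linear programming bound \cite{CK07,CdCI18} and Siegel's mean value theorem give
$$\mathcal L_d(t)\le\mathcal E_d(t)\le t^{-n},$$
the right-hand side being the mean energy of a random lattice.

\begin{theorem}\label{thm:gauss}
Fix $t>0$ and let $d\to\infty$. If $t<\pi/2$, then $\mathcal L_d(t)$ and $\mathcal E_d(t)$ are both $(1+o(1))\,t^{-d/2}$. If $t\ge\pi/2$, then
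$$\mathcal L_d(t)^{1/d}\longrightarrow\sqrt{2e/\pi}\;e^{-t/\pi}.$$
\end{theorem}

\begin{remark}
For $t>\pi/2$ this limit is smaller than $t^{-1/2}$, so the threshold is the best that the method allows. We do not claim that the limit is the rate of $\mathcal E_d(t)$. For sphere packings, the linear programming bound is known to be off by an exponential factor \cite{Zub26}.
\end{remark}

\begin{proof}
Let $t<\pi/2$. We use the functions of Section \ref{sec:construction}, with $(\pi/2)^\theta>t$. Fix $0<\eps<1/2$ and put
$$\varphi=k_0-\eps k_1+\eps k_2,\qquad\hat\varphi=k_0-\eps k_2+\eps k_1.$$
By Lemma \ref{lem:signs}, for large $d$,
$$\hat\varphi\ge0,\qquad\varphi\le(1+2\eps)\,k_0\chi_{[0,v_0]},\qquad\varphi(0)\le2,\qquad\hat\varphi(0)\ge1-\eps.$$

The function $-\Phi''$ is the two-sided Laplace transform of a positive measure. By the L\'evy--Khintchine formula, there is a real random variable $Y$ with $\E\,e^{\alpha Y}=e^{-\theta n\Phi(\alpha/n)}$ for $-n<\Re\alpha<2n$. Then $M(\alpha)\,\E\,e^{\alpha Y}=\Gamma(\alpha)$, and the definition of $k_0$ gives
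\begin{equation}\label{mixture}
e^{-w}=\E\,k_0(we^{-Y}),\qquad w\ge0.
\end{equation}
Under the probability measure $e^{nY}d\mathbb P$, the variable $Y$ has mean $y_*=-\theta\Phi'(1)=\theta\log(\pi/2)$ and variance $\theta/n$. Since $\Phi'$ is strictly decreasing, we can fix $\sigma>0$ with
$$y_*-\sigma>\log t,\qquad q=\exp\big(\theta\Phi'(1+\delta)+y_*+\sigma\big)<1.$$

Write $w=\pi t|x|^2$ and define
$$f(x)=\E\big[\varphi(we^{-Y});\,|Y-y_*|\le\sigma\big].$$
This function is continuous, integrable and positive definite. By the inequalities of Chebyshev and Markov,
\begin{align*}
\hat f(0)&=\hat\varphi(0)\,t^{-n}\,\E\big[e^{nY};\,|Y-y_*|\le\sigma\big]\ge(1-\eps-o(1))\,t^{-n},\\
f(0)&\le2e^{-n(y_*-\sigma)}=o(t^{-n}).
\end{align*}

We claim that, for large $d$,
\begin{equation}\label{minorant}
f(x)\le(1+3\eps)\,e^{-w}\chi_{[0,\alpha_0]}(w).
\end{equation}
As $\psi(\alpha_0)\le\log\alpha_0$, we have $v_0e^{y_*+\sigma}\le q\alpha_0$. So $f(x)\le0$ if $w>q\alpha_0$. For $w\le q\alpha_0$, the positivity of $k_0$ on $[0,v_0]$ and \eqref{mixture} give
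$$f(x)\le(1+2\eps)\big(e^{-w}+S(w)\big),\qquad S(w)=\E\big[|k_0(we^{-Y})|;\,we^{-Y}>v_0\big].$$
If $1\le w\le q\alpha_0$, Lemma \ref{lem:signs}(b) with $\alpha=w$ yields
$$S(w)\le C\sqrt n\,e^{-\kappa(1-q)^2\alpha_0/2}\,\Gamma(w)w^{-w}=o(e^{-w})$$
uniformly. If $w\le1$, the same lemma with $\alpha=1$ shows that $S(w)\le\sup_{v\ge v_0}|k_0(v)|=o(1)$. This proves \eqref{minorant}. Since $\eps$ is arbitrary, $\mathcal L_d(t)\ge(1-o(1))\,t^{-n}$.

Now let $t\ge\pi/2$, and construct $f$ for some $t_0<\pi/2$. By \eqref{minorant}, the function $e^{-(t/t_0-1)\alpha_0}f/(1+3\eps)$ is admissible for $t$. Letting $t_0\to\pi/2$ and $\delta\to0$,
$$\liminf\mathcal L_d(t)^{1/n}\ge\frac2\pi\,e^{1-2t/\pi}.$$

Conversely, let $f$ be admissible and, without loss of generality, radial with $\hat f(0)>f(0)$. Then $\|\hat f\|_1=f(0)\le\|f\|_1$, so $\|f\|=\|f\|_1\le2\int f_+$. For $\varrho<2/\pi$, Lemma \ref{lem:strip}(b) gives
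$$(1-2e^{-\gamma n})\int f_+\le\int_{\pi|x|^2\ge\varrho n}e^{-\pi t|x|^2}dx\le e^{-(t-\pi/2)\varrho n}\Big(\frac2\pi\Big)^n.$$
Since $\hat f(0)-f(0)\le\int f_+$, we conclude by letting $\varrho\to2/\pi$.
\end{proof}

\begin{remark}
Let us compare the constants when $s/d\to c\in(0,1)$. By \eqref{A},
$$|A_{s,d}|=G_{s,d}\,e^{n\Phi_0(c)+o(n)},\qquad\Phi_0(c)=c\log4-(1+c)\log(1+c).$$
We have $\Phi>\Phi_0$ on $(0,1)$, because both vanish at the endpoints and $W_c(y)>e^{-y(1+c)}$ gives $\Phi''<\Phi_0''$. The splittings built from $\chi_B*\chi_B$ and $|\widehat{\chi_B}|^2$, with $B$ the ball of volume one, have $\Phi_0(c)$ and $\Phi_0(1-c)$ in place of $\Phi(c)$. Theorem \ref{thm:riesz} improves them exponentially for every $c$.

At $s=d/2$ we have $\Phi(\frac12)=\log2-2\mathbf G/\pi$, with $\mathbf G$ Catalan's constant. If we divide by $V_d^{1/2}$ and take $d$-th roots, the limits are
$$
\begin{array}{cccc}
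|A_{s,d}|&X_{s,d}&L_{s,d}&R_{s,d}\\ \hline
0.877\ldots&0.888\ldots&1.125\ldots&1.189\ldots
\end{array}
$$
On this scale $|C_{s,d}|$ lies between $1$ and $1.125\ldots$

If $h$ is the function of Theorem \ref{thm:extremal}(b), then by \cite{AS91} there is a stationary process of intensity one in $\R^d$ with pair correlation $1-h(e^{1/d}x)$. So the rate of $X_{s,d}$ is attained by point processes whose pair correlation and structure factor are both at most one. We do not know whether a Hermitian determinantal process of constant intensity attains it.
\end{remark}

\end{document}
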